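# A Minimum-Cut Limit on Nearly Unbiased Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex penalties are used in low-rank matrix completion to reduce bias. We ask how small any estimator can make the bias of a missing entry when the mask is fixed and the noise is Gaussian with known variance $\sigma^2$. For every mask and rank, we bound the bias of finite-variance estimators from below in terms of cuts of the observation graph. We then construct two estimators that match the bound. For a rank-one matrix without zero entries on any connected mask, the least worst-case bias of bounded-variance estimators over a ball of radius $h$ is $h^{(e+o(1))\Delta^2/\sigma^2}$ as $\sigma\to0$ and then $h\to0$. Here $\Delta^2$ is the value of a directed minimum cut. The second result concerns incoherent $n\times n$ matrices of fixed rank, with singular values of order $\gamma$ and well-conditioned row and column regressions, on expander masks of density $p\ge(\log n)/n$. If $\sigma$ is at most a small multiple of $\gamma\sqrt{p/n}$, the least worst-case bias attainable without exponentially large variance is $(\gamma/n)\exp(-\Theta(p^2\gamma^2/\sigma^2))$.

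## 1 Introduction

Matrix completion supplies predictions for unrated items in recommender systems and for unobserved outcomes in panel data. When predictions are averaged over repeated measurements, their random errors cancel while their bias remains. It is therefore natural to ask how much bias is unavoidable.

The nuclear norm penalty shrinks every singular value. To avoid this, Liu *et al.* [1] used the $\gamma$-norm, a matrix version of the MC+ penalty of Zhang [2]. They called a shrinkage operator *nearly unbiased* if it leaves large singular values unchanged, and built the non-convex soft imputation (NCSI) algorithm on such an operator. Mazumder *et al.* [3] studied a wider family of these methods. However, removing shrinkage does not remove the bias caused by the nonlinearity of completion. Already for a $2\times2$ matrix of rank one, the missing entry is a ratio of observed ones.

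Chen *et al.* [4] and Xia and Yuan [5] constructed de-biased estimators whose entrywise error is, with high probability, a centered Gaussian plus a smaller remainder. Koltchinskii and Zhilova [6] reduced the bias of smooth functionals of a Gaussian mean to high polynomial order. Király and Theran [7] and Chen *et al.* [8] related the entrywise error of rank-one completion to paths and flows in the observation graph. General obstructions to small bias were given by Liu and Brown [9] and by Derumigny and Schmidt-Hieber [10]. To our knowledge, these works do not determine the least possible bias of a missing entry.

In this paper we prove a lower bound for every mask and rank under Gaussian noise, and show that it is sharp in two settings.

- For rank one with nonzero entries on any connected mask, the local exponent at small noise is exactly $e$ times a minimum cut, divided by $\sigma^2$. A corresponding formula holds in every rank when the missing entries form a rectangle.
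- For fixed rank on expander masks, under the regularity and noise conditions of Theorem 3, the exponent has order $p^2\gamma^2/\sigma^2$. It is attained by adding imaginary noise to the data and solving the fixed-point equations of NCSI. For entries of typical size, this estimator also attains the Cramér–Rao bound as the dimension and the signal-to-noise ratio grow.

The second exponent is smaller by a factor $p$ than the total signal-to-noise ratio $p\gamma^2/\sigma^2$ of the observations. The reason is that a missing entry can be sent to infinity by changing only about $(np)^2$ of the $n^2p$ observed entries.

Several of our tools are classical. The link between unbiased estimation and entire functions, and the use of imaginary noise, appear in [11, 12]. Unbiased estimation of a polynomial approximant appears in [13]. Degenerating low-rank completions are studied in [14], and our conditions on the mask are close to those of [15].

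Section 2 fixes the model. Section 3 presents the lower bound and the two estimators. Section 4 analyzes the second estimator. Section 5 extends the lower bound to typical matrices in the synthetic model of [1], and Section 6 concludes.

## 2 Preliminaries

Let $M$ be a real matrix of rank $r$ and let $\Omega$ be a known set of positions, called the mask. We observe
$$Y=P_\Omega(M+\sigma Z),$$
where $Z$ has independent standard normal entries and $P_\Omega$ sets the entries outside $\Omega$ to zero. Estimators may depend on $\Omega$, $r$ and $\sigma$. The bias of an estimator $T$ of a missing entry $(i,j)$ is $\mathbb E_MT-M_{ij}$, with the mask held fixed. If one also averaged over a Bernoulli mask, then $Y_{ij}/p$ would count as unbiased, although it returns zero whenever the entry is missing.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|\cdot|$ for the Euclidean norm of a vector. The symbol $\top$ never includes conjugation. The space of complex matrices supported on $\Omega$ is $\mathbb C^\Omega$. We put $W=P_\Omega(Z+\mathrm iZ')$, where $Z'$ is an independent copy of $Z$. The law of $W$ is invariant under multiplication by $e^{\mathrm i\theta}$.

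NCSI iterates $X\leftarrow S_{\alpha\lambda,\gamma}(X+\alpha P_\Omega(Y-X))$, where the operator removes singular values up to $\alpha\lambda$ and keeps those of size at least $\gamma$. A matrix whose nonzero singular values are at least $\gamma$ is a fixed point exactly when its residual $R=P_\Omega X-Y$ satisfies $\|R\|\le\lambda$ and
$$RX^\top=0,\qquad X^\top R=0.\tag{1}$$

**Definition 1 (Hole and cut).** A *hole* for a missing entry $(i,j)$ is a rectangle $I\times J$ that contains $(i,j)$ and is disjoint from $\Omega$. Its *cut* is $\Gamma=\Omega\cap(I^c\times J^c)$.

Let $\Omega_l$ be the set of columns observed in row $l$, and $\Omega^m$ the set of rows observed in column $m$.

**Definition 2 (Expander).** An $n\times n$ mask with indicator matrix $G$ is a $(d,\varepsilon)$-*expander* if every $\Omega_l$ and $\Omega^m$ has size in $[d/2,2d]$ and $\|G-p\mathbf 1\mathbf 1^\top\|\le\varepsilon d$, where $p=d/n$.

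**Definition 3 (Regularity).** On such a mask, a pair $U,V\in\mathbb R^{n\times r}$ is $\nu$-*regular* if its rows $u_l,v_m$ have norm at most $\nu$ and
$$\sum_{m\in\Omega_l}v_mv_m^\top\succeq2d\,\mathrm{Id}\quad\text{for all }l,\qquad \sum_{l\in\Omega^m}u_lu_l^\top\succeq2d\,\mathrm{Id}\quad\text{for all }m.$$
The class $\mathcal M(\nu,\gamma)$ consists of the matrices $(\gamma/n)UV^\top$ with $(U,V)$ $\nu$-regular.

Regularity forces $\nu\ge1$. Summing the inequalities gives $U^\top U,V^\top V\succeq n\,\mathrm{Id}$. Hence the nonzero singular values of a matrix in $\mathcal M(\nu,\gamma)$ lie in $[\gamma,\nu^2\gamma]$, where the operator of [1] does not shrink.

These conditions cover the usual random model. Suppose $M$ has leverage scores at most $\mu r/n$ and nonzero singular values in $[4\gamma,4\kappa\gamma]$. Observe each entry independently with probability $p\ge C(r,\mu,\kappa,\varepsilon)(\log n)/n$. Apply the matrix Bernstein inequality to $G$ and the matrix Chernoff inequality to the balanced factors of $M$ [16]. With probability tending to one, $\Omega$ is an $(np,\varepsilon)$-expander and $M\in\mathcal M(2\sqrt{\kappa\mu r},\gamma)$.

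Finally, the Cramér–Rao bound for $M_{ij}$ is
$$\mathrm{CR}_{ij}=\sigma^2\sup\{H_{ij}^2:\ H\text{ tangent to the rank-}r\text{ matrices at }M,\ \|P_\Omega H\|_F\le1\}.$$

## 3 Methodology

Write $M=UV^\top$ with $r$ columns in each factor. Let $\Pi$ be a real $r\times r$ idempotent of rank one, and put $K=U\Pi V^\top$. Fix a hole $I\times J$ with cut $\Gamma$. For $0\le t<1$, replace $u_l^\top$ by $u_l^\top(\mathrm{Id}-t\Pi)^{-1}$ for $l\in I$, and $v_m$ by $(\mathrm{Id}-t\Pi)v_m$ for $m\notin J$. The product of the new factors is
$$M(t)=M+\frac t{1-t}P_{I\times J}K-tP_{I^c\times J^c}K.\tag{2}$$
The observed entries move along the straight line $P_\Omega M-tP_\Gamma K$, while the missing entry has a pole at $t=1$ if $K_{ij}\ne0$. The pole forces bias even when $t$ is confined to a short interval near zero.

**Theorem 1.** *Suppose $K_{ij}\ne0$ and put $\Delta_K=\|P_\Gamma K\|_F$. Let $T$ have variance at most $\mathcal V\in(0,\infty)$ at $M$. Let $0<\tau<h<1$, and let $k$ be a positive integer with*
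$$k\ge(\sqrt e+h)^2\frac{\Delta_K^2}{\sigma^2}+\log\frac{4\mathcal V}{K_{ij}^2}.$$
*Then the set of $t\in[0,h]$ for which*
$$|\mathbb E_{M(t)}T-M(t)_{ij}|<\frac{|K_{ij}|}2\Big(\frac\tau{2e}\Big)^k\tag{3}$$
*has Lebesgue measure at most $\tau$.*

*Proof.* Put $a=\Delta_K/\sigma$. The likelihood ratio of $M(t)$ to $M$ is $\exp(ta\xi-t^2a^2/2)$, where $\xi$ is standard normal under $M$. Thus $\mathbb E_{M(t)}T=g(t)$ for the entire function
$$g(z)=\mathbb E_M\big[T\exp(za\xi-z^2a^2/2)\big].$$
The exponential has mean one and absolute second moment $e^{a^2|z|^2}$. By Cauchy–Schwarz, $|g(z)-g(0)|\le\sqrt{\mathcal V}\,e^{a^2|z|^2/2}$. Cauchy's estimate on the circle of radius $\sqrt e$ about $t\in[0,h]$ gives
$$\frac{|g^{(k)}(t)|}{k!}\le\sqrt{\mathcal V}\exp\frac{a^2(\sqrt e+h)^2-k}2\le\frac{|K_{ij}|}2.$$
By (2), the $k$th derivative of $M(t)_{ij}$ is $k!K_{ij}(1-t)^{-k-1}$. So the bias $b(t)=g(t)-M(t)_{ij}$ satisfies $|b^{(k)}|/k!\ge|K_{ij}|/2$ on $[0,h]$.

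We finish with the standard sublevel-set argument, as in [17]. If (3) holds on a set of measure greater than $\tau$, that set contains points $t_0<\dots<t_k$ with gaps at least $\tau/k$. The divided difference of $b$ at these points equals $b^{(k)}(t_*)/k!$ for some $t_*\in[0,h]$. Its absolute value is at most
$$\max_s|b(t_s)|\,\Big(\frac k\tau\Big)^k\sum_{s=0}^k\frac1{s!(k-s)!}\le\max_s|b(t_s)|\,\Big(\frac{2e}\tau\Big)^k<\frac{|K_{ij}|}2,$$
a contradiction. □

If $M_{ij}\neq0$, the choice $\Pi=u_iu_i^\top/|u_i|^2$ gives $K_{ij}=M_{ij}$, and $\{i\}\times\{j\}$ is always a hole. Hence no finite-variance estimator of a missing entry is unbiased on a nonempty open set of rank-$r$ matrices. We now give two estimators that match the quantitative bound.

### 3.1 The Hermite Imputation Estimator

Fix $M$, $\Omega$ and a missing entry $(i,j)$. Let $\mathcal B_h$ be the set of rank-$r$ matrices within Frobenius distance $h$ of $M$, and define the local minimax bias
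$$\beta(h,\sigma)=\inf_T\sup_{M'\in\mathcal B_h}|\mathbb E_{M'}T-M'_{ij}|.$$
The infimum runs over estimators with variance at most one on $\mathcal B_h$. As usual in a local minimax problem, they may depend on the center $M$.

**Theorem 2.** *Assume one of the following.*

*(a) The rank is one, $M$ has no zero entry, and row $i$ is connected to column $j$ in the bipartite graph $\Omega$. Put*
$$\Delta^2=\min_\Gamma\sum_{(l,m)\in\Gamma}M_{lm}^2,$$
*where $\Gamma$ runs over the cuts of all holes for $(i,j)$.*

*(b) The missing entries form a rectangle $I\times J$, the block $M_0=M_{I^c\times J^c}$ has rank $r$, and $M_{ij}\ne0$. Put $\Delta=\sigma_r(M_0)$.*

*Then for every $\epsilon\in(0,1)$, every sufficiently small $h$, and all $\sigma<\sigma_0(h,\epsilon)$,*
$$h^{(e+\epsilon)\Delta^2/\sigma^2}\le\beta(h,\sigma)\le h^{(e-\epsilon)\Delta^2/\sigma^2}.$$
*The upper bound is attained with variance $O(\sigma^2)$.*

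In case (a), $\Delta^2$ is the minimum cut from row $i$ to column $j$ in a directed network. Each observed entry $(l,m)$ has infinite capacity from row $l$ to column $m$, and capacity $M_{lm}^2$ in the reverse direction. Connectivity gives $\Delta>0$.

*Proof.* Constants in this proof may depend on $M$, $\Omega$ and $\epsilon$.

*Lower bound.* In case (a), take $K=M$ and a minimum cut, so that $\Delta_K=\Delta$. In case (b), let $M_0=U_0\Sigma V_0^\top$ be a thin SVD, and choose factors of $M$ whose restrictions to $I^c$ and $J^c$ are $U_0\Sigma$ and $V_0$. For a unit vector $x$ and $\Pi=xx^\top$ we have
$$\Delta_K=|\Sigma x|,\qquad K_{ij}=(u_i^\top x)(v_j^\top x).$$
Since $u_i,v_j\neq0$, we can make $\Delta_K$ arbitrarily close to $\Delta$ with $K_{ij}\ne0$.

For small $h$ we have $M(t)\in\mathcal B_h$ whenever $0\le t\le ch$. Theorem 1 on this interval, with $\tau=ch/2$, gives
$$\beta(h,\sigma)\ge\tfrac12|K_{ij}|\Big(\frac{ch}{4e}\Big)^k,\qquad k=(\sqrt e+ch)^2\Delta_K^2/\sigma^2+O(1).$$
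This implies the lower bound.

*Rational formulas.* We next find finitely many pairs of polynomials $\varphi_\pi,\psi_\pi$ on $\mathbb C^\Omega$ with two properties. First,
$$\psi_\pi(P_\Omega X)\,X_{ij}=\varphi_\pi(P_\Omega X)\quad\text{whenever }\operatorname{rank}X\le r.\tag{4}$$
Second, the $\psi_\pi$ have no common zero in the open complex ball of radius $\Delta$ about $y_0=P_\Omega M$.

In case (a), let $\pi$ run over the simple paths from row $i$ to column $j$. Let $\varphi_\pi$ be the product of the entries traversed from a row to a column, and $\psi_\pi$ the product of the remaining entries on the path. Then (4) holds by telescoping.

Suppose every $\psi_\pi$ vanishes at $y$. Starting from row $i$, allow all steps along $\Omega$ from a row to a column, and allow a step from column $m$ to row $l$ only if $y_{lm}\neq0$. Column $j$ cannot be reached. The reachable rows and the unreachable columns form a hole, and $y$ vanishes on its cut. Therefore $\|y-y_0\|_F\ge\Delta$.

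In case (b), let $\psi_\pi$ run over the $r\times r$ minors of the block $I^c\times J^c$. Bordering a minor with row $i$ and column $j$ gives (4). At a common zero the block has rank less than $r$, so its distance from $M_0$ is at least $\sigma_r(M_0)$.

Finitely many holomorphic functions without a common zero on a ball generate the unit ideal. This is a consequence of Cartan's Theorem B [18, Ch. 7]. Choose holomorphic $a_\pi$ with $\sum a_\pi\psi_\pi=1$, and put $F=\sum a_\pi\varphi_\pi$. By (4), $F(P_\Omega X)=X_{ij}$ whenever $X$ has rank at most $r$ and $P_\Omega X$ lies in the ball.

*Upper bound.* Choose $\theta<1$ and $\rho<\rho_1<\Delta$ with $\theta e\rho^2>(e-\epsilon)\Delta^2$, and let $h\le\rho_1-\rho$. Let $F_k$ be the Taylor polynomial of $F$ at $y_0$ of degree $k=\lfloor\theta e\rho^2/\sigma^2\rfloor$. The Hermite imputation estimator is
$$T=\operatorname{Re}\mathbb E\big[F_k(Y+\mathrm i\sigma P_\Omega Z')\mid Y\big].$$
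The polynomials $F_k$ converge uniformly on the ball of radius $\rho_1$, so they are bounded there uniformly in $k$. By the Schwarz lemma, $|F-F_k|\le C(h/\rho_1)^{k+1}$ on the ball of radius $h$.

Fix $M'\in\mathcal B_h$ and write $F_k(P_\Omega M'+x)=\sum_\alpha q_\alpha x^\alpha$. We have $\mathbb E[W^\alpha\mid Z]=\mathrm{He}_\alpha(Z)$, where the Hermite polynomials $\mathrm{He}_\alpha$ are orthogonal with squared norms $\alpha!$. Hence $\mathbb E_{M'}T=\operatorname{Re}q_0$, the bias is at most $C(h/\rho_1)^{k+1}$, and
$$\operatorname{Var}_{M'}T\le\sum_{s=1}^k\sigma^{2s}\sum_{|\alpha|=s}\alpha!\,|q_\alpha|^2.$$
The homogeneous part $Q_s(x)=\sum_{|\alpha|=s}q_\alpha x^\alpha$ satisfies $|Q_s(x)|\le C(\|x\|_F/\rho)^s$ by Cauchy's estimate. With $\omega=|\Omega|$, this gives
$$\sum_{|\alpha|=s}\alpha!\,|q_\alpha|^2=\mathbb E|Q_s(W/\sqrt2)|^2\le C\rho^{-2s}\frac{(s+\omega-1)!}{(\omega-1)!}.$$
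By Stirling's bound and the choice of $k$,
$$\operatorname{Var}_{M'}T\le C\sum_{s=1}^k(s+1)^{\omega+1}\Big(\frac{s\sigma^2}{e\rho^2}\Big)^s\le C\sigma^2\sum_{s\ge1}(s+1)^{\omega+2}\theta^{s-1}=O(\sigma^2).$$
Finally, $C(h/\rho_1)^{k+1}\le h^{(e-\epsilon)\Delta^2/\sigma^2}$ once $h$ and then $\sigma$ are small. □

### 3.2 The Complex Imputation Estimator

Theorem 2 is local and keeps the dimension fixed. The next theorem gives one estimator for a whole class, with constants independent of the dimension. Put
$$\eta=\frac{\sigma\sqrt{n/p}}\gamma,\qquad\Lambda=\frac{p^2\gamma^2}{\sigma^2}=\frac d{\eta^2}.$$

**Theorem 3.** *For every $r$ and $\nu$ there are $c,C>0$ such that the following holds. Let $n\ge2$, let $\Omega$ be a $(d,c)$-expander with $d\ge\log n$, and suppose $\eta\le c$.*

*(a) There is an estimator $\widehat X$, depending only on $Y,\Omega,r,\nu,\gamma,\sigma$, such that for every $M\in\mathcal M(\nu,\gamma)$ and every $(i,j)$,*
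$$|\mathbb E\widehat X_{ij}-M_{ij}|\le\frac\gamma n\,e^{-c\Lambda},\qquad
\big(\mathbb E(\widehat X_{ij}-M_{ij})^2\big)^{1/2}\le\sqrt{\mathrm{CR}_{ij}}+C\frac\gamma n\,\eta\Big(\eta+\frac1n\Big).$$
*Moreover, $c\eta|M_{ij}|\le\sqrt{\mathrm{CR}_{ij}}\le C\eta\gamma/n$.*

*(b) Suppose $(i,j)$ is missing and $\mathcal M(\nu/4,4\gamma)$ contains a matrix with $|M_{ij}|\ge\gamma/n$. Every estimator of this entry with variance at most $(\gamma/n)^2e^\Lambda$ on $\mathcal M(\nu,\gamma)$ has absolute bias at least $(\gamma/n)e^{-C\Lambda}$ somewhere on $\mathcal M(\nu,\gamma)$.*

For small $c$, the estimator in (a) meets the variance condition in (b), so the exponent has the optimal order. If $|M_{ij}|\ge\gamma/n$, its mean squared error is $(1+O(\eta+1/n))\mathrm{CR}_{ij}$ or less.

*Proof of (b).* Let $M=(4\gamma/n)UV^\top$ be the given matrix, with $(U,V)$ $(\nu/4)$-regular. Use $\Pi=u_iu_i^\top/|u_i|^2$ and the hole $\{i\}\times\Omega_i^c$. Then $K_{ij}=M_{ij}$. The cut has at most $4d^2$ entries, and $|K_{lm}|\le\nu^2\gamma/(4n)$ on each of them. Thus $\Delta_K^2/\sigma^2\le\nu^4\Lambda$.

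For $t\le h=1/\nu\le1/4$, each row of $U$ and $V$ moves by at most $1/2$. Each submatrix of a factor indexed by some $\Omega_l$ or $\Omega^m$ therefore keeps its smallest singular value at least $\sqrt{2d}/2$. Doubling both factors gives a $\nu$-regular pair, so $M(t)\in\mathcal M(\nu,\gamma)$. Since $\Lambda\ge1$ for small $c$, Theorem 1 applies with $\tau=h/2$ and some $k\le C\Lambda$. □

We now construct the estimator in (a). Rescale the data so that $\gamma=n$. Then $\eta=\sigma/\sqrt d$ and $\Lambda=d^2/\sigma^2$. For a $\nu$-regular pair $(U,V)$, define
$$\mathcal H=\{w=(A,B)\in(\mathbb C^{n\times r})^2:V^\top B=0\},\qquad X(w)=(U+A)(V+B)^\top.$$
For any pair $w=(A,B)$, put $\|w\|_F^2=\|A\|_F^2+\|B\|_F^2$ and
$$|w|_\Omega=d^{-1/2}\max_{l,m}\max\{\|A_{\Omega^m}\|_F,\ \|B_{\Omega_l}\|_F\},$$
where the subscripts select rows. This norm allows a single row to be large as long as the average over every neighborhood is small. That freedom produces the factor $d^2$ in the exponent.

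Fix a small $\delta=\delta(r,\nu)$. Call a complex matrix $X$ *admissible* for $y\in\mathbb C^\Omega$ if it satisfies (1) with $R=P_\Omega X-y$, and if for some $\nu$-regular pair,
$$X=X(w),\qquad w\in\mathcal H,\qquad|w|_\Omega<\delta,\qquad\|y-P_\Omega(UV^\top)\|<\delta d.$$
Lemma 2 shows that there is at most one admissible matrix. Let $F(y)$ be that matrix, or zero if there is none. The complex imputation estimator is
$$\widehat X=\operatorname{Re}\mathbb E\big[F(Y+\mathrm i\sigma P_\Omega Z')\mid Y\big].$$

## 4 Bias Analysis of Complex Imputation

Fix a $\nu$-regular pair and put $M=UV^\top$. Assume that $\Omega$ is a $(d,\delta^2)$-expander. In Lemmas 1 and 2, constants depend only on $r$ and $\nu$, and $\delta$ is chosen small in terms of them. For $z=(A',B')$, write $Lz=A'V^\top+UB'^\top$.

**Definition 4.** A pair $z$ is $C_0$-*tame* if $\|z\|_F\le C_0\delta\sqrt n$ and $z=z_1+z_2$, where the rows of $z_1$ have norm at most $C_0$ and $|z_2|_\Omega\le C_0\delta$.

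**Lemma 1.** *Let $w=(A,B)$ and $z=(A',B')$ be pairs of complex $n\times r$ matrices.*

*(i) $\|P_\Omega M-pM\|\le\delta^2\nu^2d$.*

*(ii) If $z\in\mathcal H$, then $\sqrt d\,\|z\|_F\le\|P_\Omega Lz\|_F\le2\nu\sqrt d\,\|z\|_F$.*

*(iii) $\|w\|_F\le2\sqrt n\,|w|_\Omega$. Both $P_\Omega(AB'^\top)$ and $P_\Omega(A'B^\top)$ have Frobenius norm at most $\sqrt d\,|w|_\Omega\|z\|_F$ and spectral norm at most $d\,|w|_\Omega|z|_\Omega$.*

*(iv) If $z$ is $C_0$-tame and $a,b$ are the vectors of row norms of $A',B'$, then $\|P_\Omega(ab^\top)\|_F\le4C_0\delta\sqrt d\,\|z\|_F$.*

*Proof.* For complex vectors $f_l,g_m$, the expander condition gives
$$\Big|\sum_{(l,m)\in\Omega}f_l^\top g_m-p\sum_{l,m}f_l^\top g_m\Big|\le\delta^2d\Big(\sum_l|f_l|^2\Big)^{1/2}\Big(\sum_m|g_m|^2\Big)^{1/2}.\tag{5}$$
Taking $f_l=x_lu_l$ and $g_m=y_mv_m$ for unit vectors $x,y$ proves (i).

For (ii), regularity gives $2d\|A'\|_F^2\le\|P_\Omega(A'V^\top)\|_F^2\le2d\nu^2\|A'\|_F^2$, and likewise for $B'$. This proves the upper bound. For the cross term, apply (5) with $f_l=a'_l\otimes u_l$ and $g_m=v_m\otimes\overline{b'_m}$, where $a'_l,b'_m$ are the rows of $A',B'$. Since $V^\top B'=0$, we have $\sum_mg_m=0$. Hence $\|P_\Omega Lz\|_F^2\ge(2-\delta^2\nu^2)d\|z\|_F^2$.

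For (iii), we have $(d/2)\|A\|_F^2\le\sum_m\|A_{\Omega^m}\|_F^2\le nd|w|_\Omega^2$, and similarly for $B$. With $a_l$ denoting the rows of $A$,
$$\|P_\Omega(AB'^\top)\|_F^2\le\sum_m|b'_m|^2\|A_{\Omega^m}\|_F^2,$$
$$|x^\top P_\Omega(AB'^\top)y|^2\le\sum_{(l,m)\in\Omega}|x_l|^2|b'_m|^2\sum_{(l,m)\in\Omega}|a_l|^2|y_m|^2.$$
These give the two bounds for $AB'^\top$. The other product is symmetric.

For (iv), let $\hat a=\min(a,C_0)$ and $\hat b=\min(b,C_0)$ entrywise, and write
$$ab^\top=(a-\hat a)b^\top+\hat a(b-\hat b)^\top+\hat a\hat b^\top.$$
The vectors $a-\hat a$ and $b-\hat b$ are dominated by the row norms of $z_2$. By (iii), each of the first two terms contributes at most $C_0\delta\sqrt d\,\|z\|_F$. By (5),
$$\sum_{(l,m)\in\Omega}\hat a_l^2\hat b_m^2\le p|a|^2|b|^2+\delta^2dC_0^2|a||b|\le2C_0^2\delta^2d\|z\|_F^2.\qquad\square$$

Write $[R,H]=\sum_{l,m}R_{lm}H_{lm}$. For $w=(A,B)\in\mathcal H$, the derivative of $X(w)$ in the direction $z=(A',B')$ is
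$$D_wz=A'(V+B)^\top+(U+A)B'^\top.$$
For $N\in\mathbb C^\Omega$, put $R=P_\Omega(X(w)-M)-N$. Let $\Psi(w,N)$ be the linear functional $z\mapsto[R,D_wz]$ on $\mathcal H$.

If $U+A$ has full column rank, then $\Psi(w,N)=0$ is equivalent to (1). Indeed, $\Psi=0$ says that $R(V+B)=0$ and $R^\top(U+A)=VQ$ for some $r\times r$ matrix $Q$. Multiplying the second equation by $(V+B)^\top$ gives $V^\top VQ=0$, so $Q=0$. Also, $V+B$ always has full column rank, because $V^\top(V+B)=V^\top V$. By Lemma 1(iii), $U+A$ has full column rank whenever $|w|_\Omega<\delta$.

Let $\mathcal G$ be the set of $N$ with $\|N\|<\delta d$ for which $\Psi(w,N)=0$ has a solution $w\in\mathcal H$ with $|w|_\Omega<\delta$.

**Lemma 2.** *The set $\mathcal G$ is open and contains zero. On it the solution $w(N)$ is unique and holomorphic, $w(0)=0$, and*
$$\|w(N)-w(N')\|_F\le Cd^{-1/2}\|N-N'\|_F.$$
*Moreover, $X(w(N))$ is the only admissible matrix for $P_\Omega M+N$.*

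*Proof.* Let $w=(A,B)$ be a solution for $N\in\mathcal G$ with $|w|_\Omega<\delta$. Since $|(U,V)|_\Omega\le\sqrt2\nu$, Lemma 1(iii) gives $\|R\|\le C\delta d$.

*Stability.* Suppose $\Psi(w+z,N')=0$, where $z=(A',B')\in\mathcal H$ is $C_0$-tame and $C_0$ depends only on $r$ and $\nu$. Let $R'$ be the corresponding residual. Testing both equations on $\bar z\in\mathcal H$ and subtracting gives
$$0=[R'-R,\ D_{w+z}\bar z]+[R,\ \overline{A'}B'^\top+A'\overline{B'}^{\,\top}].\tag{6}$$
The last term has absolute value at most $\|R\|\|z\|_F^2$. By Lemma 1(iii) and (iv),
$$R'-R=P_\Omega Lz+E_1-(N'-N),\qquad P_\Omega D_{w+z}\bar z=\overline{P_\Omega Lz}+E_2,$$
with $\|E_1\|_F,\|E_2\|_F\le C\delta\sqrt d\,\|z\|_F$. Substituting in (6) and using Lemma 1(ii), we get
$$d\|z\|_F^2\le C\delta d\|z\|_F^2+C\sqrt d\,\|z\|_F\|N'-N\|_F.$$
For small $\delta$, it follows that
$$\|z\|_F\le Cd^{-1/2}\|N'-N\|_F.\tag{7}$$
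The difference of two pairs with $|\cdot|_\Omega<\delta$ is $4$-tame. So (7) proves uniqueness and the Lipschitz bound.

*Holomorphy.* Differentiate $\Psi$ in $w$ in any direction $z\in\mathcal H$ and test on $\bar z$. The result is
$$[P_\Omega D_wz,\ D_w\bar z]+[R,\ \overline{A'}B'^\top+A'\overline{B'}^{\,\top}].$$
By Lemma 1(ii) and (iii), its real part is at least $(1-C\delta)d\|z\|_F^2$. The derivative is therefore invertible, and the holomorphic implicit function theorem gives openness and holomorphy. Clearly $\Psi(0,0)=0$.

*Other regular pairs.* Suppose $X'=\widetilde U\widetilde V^\top$ is admissible for $P_\Omega M+N$ through a regular pair $(U',V')$, so that $|(\widetilde U-U',\widetilde V-V')|_\Omega<\delta$. Put $M'=U'V'^\top$. Then $\|P_\Omega(M-M')\|\le2\delta d$. Lemma 1(i), applied to both matrices, gives $\|M-M'\|\le C\delta n$. This difference has rank at most $2r$, and Lemma 1(iii) gives $\|X'-M'\|_F\le C\delta n$. Thus
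$$\|X'-M\|_F\le C\delta n,\qquad\|\widetilde U\|,\|\widetilde V\|\le C\sqrt n.$$

Put $Q=\widetilde V^\top V(V^\top V)^{-1}$, so that $\|Q\|\le C$. Then
$$A_1:=\widetilde UQ-U=(X'-M)V(V^\top V)^{-1}$$
has Frobenius norm at most $C\delta\sqrt n$. Hence $\sigma_r(\widetilde UQ)\ge\sqrt n/2$, which shows that $Q$ is invertible with $\|Q^{-1}\|\le C$.

Put $B_1=\widetilde VQ^{-\top}-V$. Then $w_1=(A_1,B_1)\in\mathcal H$ and $X'=X(w_1)$, so $\Psi(w_1,N)=0$. The identity $(U+A_1)B_1^\top=X'-M-A_1V^\top$ gives $\|B_1\|_F\le C\delta\sqrt n$. Finally,
$$w_1=\big(U'Q-U,\ V'Q^{-\top}-V\big)+\big((\widetilde U-U')Q,\ (\widetilde V-V')Q^{-\top}\big).$$
The first pair has rows of norm at most $C$, and the second has $|\cdot|_\Omega\le C\delta$. So $w_1-w$ is $C_0$-tame for some $C_0(r,\nu)$, and (7) with $N'=N$ gives $w_1=w$. □

Thus $F$ is well defined, holomorphic on an open set, and zero elsewhere. Its entries are bounded by $(\nu+\delta\sqrt d)^2\le Cd$. From now on $\delta$ is fixed and constants may depend on it.

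We use three standard facts.

- By Kirszbraun's theorem, a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant [19, 2.10.43].
- An $\ell$-Lipschitz real function of a standard Gaussian vector has variance at most $\ell^2$, and exceeds its mean by $x$ with probability at most $e^{-x^2/(2\ell^2)}$ [20].
- If every row and column of $\Omega$ has at most $2d$ entries, then $\mathbb E\|P_\Omega Z\|\le C(\sqrt d+\sqrt{\log n})$ [21].

Let $\Phi:\mathbb C^\Omega\to\mathcal H$ be a $Cd^{-1/2}$-Lipschitz extension of $w(\cdot)$. Define the event
$$\mathcal D_t=\{\zeta W\in\mathcal G\text{ for all complex }|\zeta|\le t\}.$$

**Lemma 3.** *Suppose $d\ge\log n$. There are $c_1>0$ and $\eta_0\in(0,1)$ such that for $0<t\le t_0=\eta_0\sqrt d$,*
$$\mathbb P(\mathcal D_t^c)\le\exp(-c_1d^2/t^2)\le n^{-4},$$
*and every coordinate of $\Phi(tW)$ has $L^8$ norm at most $Ct/\sqrt d$.*

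*Proof.* Suppose first that $t\le t_0$ and $\mathbb P(\mathcal D_t)\ge1/2$, and let $|\zeta|\le t$. Both $\mathcal D_t$ and the law of $W$ are invariant under $W\mapsto e^{\mathrm i\theta}W$. Averaging over $\theta$ and using the mean value property gives
$$\mathbb E[\Phi(\zeta W)\mathbf 1_{\mathcal D_t}]=0.$$
A real coordinate $x$ of $\Phi(\zeta W)$ is a $Ct/\sqrt d$-Lipschitz function of $(Z,Z')$. Since
$$|\mathbb Ex|\,\mathbb P(\mathcal D_t)=|\mathbb E[(x-\mathbb Ex)\mathbf 1_{\mathcal D_t}]|\le Ct/\sqrt d,$$
Gaussian concentration gives $\|x\|_{L^8}\le Ct/\sqrt d$.

The norm $|\cdot|_\Omega$ is the maximum of $2n$ seminorms, each involving at most $4rd$ real coordinates. Evaluated at $\Phi(\zeta W)$, each seminorm has mean at most $Ct/\sqrt d\le\delta/8$ for small $\eta_0$. Each is also $Ct/d$-Lipschitz in $(Z,Z')$. Therefore
$$\mathbb P\big(|\Phi(\zeta W)|_\Omega>\delta/4\big)\le2n\,e^{-cd^2/t^2}.\tag{8}$$

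Let $\vartheta=c_0/\sqrt n$ with $c_0$ small, and let $t\le t'\le\min\{(1+\vartheta)t,t_0\}$. Since $\mathbb E\|W\|\le C\sqrt d$, we have $t'\|W\|<\delta d$ except with probability $e^{-cd^2/t'^2}$. On this event $\|W\|_F\le\sqrt n\,\delta d/t$. Hence, for $|\zeta-\zeta'|\le2\vartheta t$,
$$|\Phi(\zeta W)-\Phi(\zeta'W)|_\Omega\le\frac Cd\cdot2\vartheta t\,\|W\|_F\le\frac\delta4.$$
Choose $O(n)$ points in the disc of radius $t$ such that every point of the disc of radius $t'$ is within $2\vartheta t$ of one of them, and apply (8) at these points. Except with probability $Cn^2e^{-cd^2/t'^2}$,
$$\|\zeta W\|<\delta d\quad\text{and}\quad|\Phi(\zeta W)|_\Omega\le\delta/2\qquad\text{for all }|\zeta|\le t'.\tag{9}$$

On the event (9), consider the set of $\zeta$ in the closed disc of radius $t'$ with $\zeta W\in\mathcal G$. It contains zero and is relatively open. It is also closed, since the equation $\Psi(\Phi(\zeta W),\zeta W)=0$ passes to limits and (9) supplies the strict inequalities. So it is the whole disc.

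Because $d^2/t'^2\ge(\log n)/\eta_0^2$, a small $\eta_0$ now gives
$$\mathbb P(\mathcal D_{t'}^c)\le\exp(-c_1d^2/t'^2)\le n^{-4}.$$
In particular, the assumption $\mathbb P(\mathcal D_t)\ge1/2$ passes from $t$ to $t'$. It holds for all sufficiently small $t$, because $\mathcal G$ is a neighborhood of zero. Every $t\le t_0$ is reached from such a value in finitely many steps. □

*Proof of Theorem 3(a).* Take $c\le\min\{\delta^2,\eta_0\}$, so that $\sigma\le t_0$. Put
$$f(\zeta)=F(P_\Omega M+\zeta W)_{ij}-M_{ij}.$$
Then $|f|\le Cd$ and $\widehat X_{ij}-M_{ij}=\operatorname{Re}\mathbb E[f(\sigma)\mid Z]$. On $\mathcal D_t$, the function $f$ is holomorphic near the closed disc of radius $t$ and vanishes at zero. Rotation invariance gives $\mathbb E[f(\sigma)\mathbf 1_{\mathcal D_\sigma}]=0$. By Lemma 3,
$$|\mathbb E\widehat X_{ij}-M_{ij}|\le Cd\,e^{-c_1\Lambda}\le e^{-c_1\Lambda/2},$$
where the last step uses $\Lambda=d/\eta^2$ with $\eta$ small. This proves the bias bound.

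Let $\ell$ be the derivative of $F$ at $P_\Omega M$. Differentiating $\Psi(w(N),N)=0$ at zero shows that $\ell(N)=Lz$, where $z\in\mathcal H$ minimizes $\|P_\Omega Lz-N\|_F$. The matrices $Lz$ with $z\in\mathcal H$ real form the tangent space at $M$. Hence $\ell$ has real coefficients and
$$\operatorname{Var}\ell(\sigma P_\Omega Z)_{ij}=\mathrm{CR}_{ij}.$$
Lemma 1(ii) gives $\mathrm{CR}_{ij}\le2\nu^2\eta^2$. If $v_j\neq0$, the tangent direction that moves only $u_i$, along $v_j$, gives
$$\mathrm{CR}_{ij}\ge\frac{\eta^2|v_j|^2}{2\nu^2}\ge\frac{\eta^2M_{ij}^2}{2\nu^4}.$$
If $v_j=0$, this bound is trivial.

On $\mathcal D_t$ we have $|f(t)|\le\nu(|a_i|+|b_j|)+|a_i||b_j|$, where $a_i,b_j$ are rows of the pair $\Phi(tW)$. Off $\mathcal D_t$ we use $|f|\le Cd$. For $t\le t_0$, Lemma 3 then gives
$$\|f(t)\|_{L^4}\le Ct/\sqrt d+Cd\,e^{-c_1d^2/(4t^2)}\le Ct/\sqrt d.$$

Put $\chi=f(\sigma)-\ell(\sigma W)_{ij}$. On $\mathcal D_{t_0}$, this is the part of the Taylor series of $f$ of degree at least two. Parseval's identity on the circles of radii $\sigma$ and $t_0$, together with rotation invariance, gives
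$$\|\chi\mathbf 1_{\mathcal D_{t_0}}\|_{L^2}\le(\sigma/t_0)^2\|f(t_0)\|_{L^2}\le C\eta^2.$$
By Hölder's inequality,
$$\|\chi\mathbf 1_{\mathcal D_{t_0}^c}\|_{L^2}\le\|\chi\|_{L^4}\,\mathbb P(\mathcal D_{t_0}^c)^{1/4}\le C\eta/n.$$
Taking real parts and conditioning on $Z$ do not increase the $L^2$ norm. Therefore
$$\|\widehat X_{ij}-M_{ij}-\ell(\sigma P_\Omega Z)_{ij}\|_{L^2}\le C\eta(\eta+1/n).$$
The triangle inequality and rescaling by $\gamma/n$ complete the proof. □

## 5 Synthetic Data

The unfavorable matrix in Theorem 3(b) is chosen after the mask and the estimator. We now show that a similar bound holds for most matrices in the synthetic model of [1], where $M=UV^\top$ and $U,V\in\mathbb R^{n\times r}$ have independent standard normal entries. For fixed $r$ the singular values are close to $n$, so $d^2/\sigma^2$ again plays the role of $\Lambda$.

**Theorem 4.** *Let $d\ge2$, let every row and column of $\Omega$ contain between $1$ and $2d$ entries, and suppose $\Lambda=d^2/\sigma^2\ge\log d$. Let $T$ be any estimator of a missing entry $(i,j)$. With probability at least $1-C/d$ over $(U,V)$, either $\operatorname{Var}_MT>e^\Lambda$ or*
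$$|\mathbb E_MT-M_{ij}|\ge d^{-C\Lambda}.$$
*Here $C$ is an absolute constant.*

*Proof.* Use the hole $\{i\}\times\Omega_i^c$, and let $\Pi$ be the projection onto the first coordinate. The curve (2) multiplies $x=(V_{m1})_{m\in\Omega_i}$ by $1-t$ and divides $U_{i1}$ by $1-t$. Denote this map on pairs by $\phi_t$.

Call a pair *typical* if
$$|x|^2\le4d,\qquad|U_{i1}|,|V_{j1}|\ge1/d,\qquad\Delta_K^2\le5d^2.$$
The quantity $\Delta_K^2$ is a sum of at most $4d^2$ terms $U_{l1}^2V_{m1}^2$. Each has mean one and bounded variance, and is independent of all but at most $4d$ of the terms. By Chebyshev's inequality and the boundedness of the normal density, a pair is typical with probability $1-O(1/d)$.

Let $\mathcal E$ be the set of typical pairs at which $T$ has variance at most $e^\Lambda$ and absolute bias less than $d^{-C_1\Lambda}$. At a pair in $\mathcal E$, apply Theorem 1 with $h=1/d$ and $\tau=1/d^2$. Since $|K_{ij}|\ge d^{-2}$ and $\Lambda\ge\log d$, we can take $k\le C\Lambda$. For large $C_1$, it follows that
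$$\operatorname{Leb}\{t\in[0,1/d]:\phi_t(U,V)\in\mathcal E\}\le d^{-2}.\tag{10}$$
In fact, (10) holds for every starting pair. If $s$ belongs to the set in (10), restart the curve there using $\phi_t=\phi_{(t-s)/(1-s)}\circ\phi_s$. This bounds the measure of the part of the set beyond $s$ by $d^{-2}$. Now let $s$ decrease to the infimum of the set.

For $t\le1/d$, the density of $\phi_t(U,V)$ relative to that of $(U,V)$ is at least
$$\exp\big(-\tfrac12|x|^2((1-t)^{-2}-1)\big),$$
which is at least $e^{-12}$ on $\mathcal E$. Averaging over $t$ and using (10), we obtain
$$e^{-12}\,\mathbb P(\mathcal E)\le d\int_0^{1/d}\mathbb P\big(\phi_t(U,V)\in\mathcal E\big)\,dt\le\frac1d.\qquad\square$$

## 6 Conclusion

We have bounded the bias of every finite-variance estimator of a missing entry from below, for a fixed mask and Gaussian noise, in terms of cuts of the observation graph. Under the hypotheses of Theorem 2, the bound gives the exact local exponent for rank one and for a missing rectangle. For regular matrices of fixed rank on expander masks, at noise $\sigma\le c\gamma\sqrt{p/n}$, it gives the optimal order $p^2\gamma^2/\sigma^2$, which a complex version of the NCSI fixed point attains.

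Both estimators require the noise variance to be known, and we have not analyzed their running time. The leading constant in the exponent of Theorem 3 remains open, as does the question whether the factor $\log d$ in the exponent of Theorem 4 is needed.
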